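\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ftilde}{\widetilde{f}}
\newcommand{\ghat}{\widehat{g}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Randomized Multiobjective Optimization with Inexact Data:\\
The Optimal Residual in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For multiobjective problems whose gradients are known up to an error $\epsilon$,
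Peitz and Dellnitz obtained the bound $2\epsilon$ for the residual of the
optimality condition. In this article we determine how far randomization can lower
the factor $2$, for coercive objectives with $L$-Lipschitz gradients and errors
that are bounded but otherwise arbitrary. We give a formula for the optimal
expectation of every continuous nondecreasing function of the residual. This value
is approached at a cost independent of the dimension $n$, and $e^{n/5000}$
evaluations do no better in the limit where $n$ is large, the search radius is
large compared with $\epsilon/L$, and the error bound for the function values is
large compared with $\epsilon^2/L$. In this regime the factor $1$ can be approached
in the $p$-th mean if and only if $p\le3$. The best probability of a residual of at
most $c\epsilon$ is $\sqrt{1-c^{-2}}$ for $1<c\le\sqrt2$ and $c/2$ for
$\sqrt2\le c<2$. For convex objectives, in contrast, every factor $c>1$ is attained
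with probability close to one by a number of evaluations that is very large but
independent of $n$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:Introduction}

A technical design is rarely judged by one number. A component, for instance,
should be both light and stiff, and a gain in one respect is paid for in the other.
The candidates for a good compromise in such a multiobjective optimization problem
are the \emph{substationary points}, at which a convex combination of the gradients
vanishes. They can be computed by scalarization \cite{Mie99}, by descent methods
\cite{FS00}, by continuation \cite{Hil01} or by subdivision \cite{DSH05}. The
quality of a computed point is measured by its \emph{residual}, the smallest norm
of a convex combination of the gradients.

If the objectives come from a simulation, their values and gradients are only known
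up to errors $\xi$ and $\epsilon$. Peitz and Dellnitz \cite{PD16} adapted descent
and subdivision methods to this situation. At the points where a common descent
direction ceases to be guaranteed, they bound the residual by $2\epsilon$
\cite[Theorem~3.6]{PD16}. One $\epsilon$ is lost because the descent stops when the
inexact residual reaches $\epsilon$, and the other one in passing to the exact
gradients. Banholzer et al.\ \cite[Lemma~2.8]{BGD19} identified the smallest set
which is certain to contain all substationary points of a problem with a given
surrogate model. This settles the question for enclosures, but it does not say how
good the individual points returned by a method can be.

Scalar optimization suggests that there is room for improvement. An estimate of
Stonyakin, Kuruzov and Polyak \cite[inequality~(14)]{SKP22} implies that a random
iterate of the inexact gradient method has a mean square residual of at most
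$\epsilon^2+o(1)$. By Markov's inequality, its residual is at most $c\epsilon$ with
probability at least $1-c^{-2}-o(1)$. Upper bounds for noisy oracles are surveyed
in \cite{BCS26}. Lower bounds have been given for the cost of reaching a residual
of the order of the bias \cite{SB26} and for the attainable function value of a
convex problem \cite{ST26}. To our knowledge, the optimal trade-off between the
constant $c$ and the probability of attaining it has not been determined, even for
one objective.

In this article we determine it in high dimensions, for objectives with
$L$-Lipschitz gradients which point outwards beyond a radius $R$. The inexact
gradients are not required to be gradient fields. Let $\ell$ be a nondecreasing
loss function of the residual divided by $\epsilon$, subject to a mild continuity
condition. We show that the optimal worst-case expected loss is
\begin{equation}\label{eq:Lambda}
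 \Lambda(\ell)=\sup\Big\{\E\,\ell(r)\ \Big|\ r\text{ a random variable with }
 \E r^2+\|r-1\|_\infty^2\le1\Big\}.
\end{equation}
This holds up to any prescribed tolerance once $n$, $LR/\epsilon$ and
$L\xi/\epsilon^2$ are large enough, for all budgets between a constant times
$(LR/\epsilon)^2$ and $e^{n/5000}$ evaluations (Corollary~\ref{cor:minimax}). In
particular, the factor $1$ extends from the second to the third moment and no
further, and the best probability of attaining a factor $c$ is
\begin{equation}\label{eq:S}
 S(c)=\begin{cases}\sqrt{1-c^{-2}},&1<c\le\sqrt2,\\ c/2,&\sqrt2\le c<2.\end{cases}
\end{equation}
If points are required for $m$ different weight vectors, it is $S(c)^m$. For convex
objectives this obstruction disappears: a randomized method attains the factor
$1+\eta$ with probability $1-\eta$, using an enormous number of evaluations which,
however, does not depend on $n$ (Theorem~\ref{th:convex}).

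Section~\ref{sec:MO} fixes the setting. A method which approaches
\eqref{eq:Lambda} is derived in Section~\ref{sec:Upper}, and the matching lower
bound is proved in Section~\ref{sec:Lower}. Section~\ref{sec:Assumptions} treats
larger budgets, accurate function values and convex objectives. We evaluate
\eqref{eq:Lambda} in Section~\ref{sec:Results} and close with open questions in
Section~\ref{sec:Conclusion}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Multiobjective Optimization with Inexact Data}
\label{sec:MO}

We study the problem
\begin{equation}\tag{MOP}
 \min_{x\in\R^n}\big(f_1(x),\dots,f_k(x)\big)
\end{equation}
with $k\ge1$ continuously differentiable objectives. Throughout, $\|\cdot\|$ is the
Euclidean norm, $t_+=\max\{t,0\}$, and $\Delta_k$ is the set of probability vectors
in $\R^k$. For $\alpha\in\Delta_k$ we put $f_\alpha=\sum_i\alpha_if_i$. A point $x$
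is substationary if $\nabla f_\alpha(x)=0$ for some $\alpha\in\Delta_k$, which is
necessary for Pareto optimality. The available data are maps $\ftilde_i$ and $v_i$
with
\begin{equation}\label{eq:errors}
 |\ftilde_i(x)-f_i(x)|\le\xi,\qquad \|v_i(x)-\nabla f_i(x)\|\le\epsilon
 \qquad\text{for all }x\in\R^n,
\end{equation}
where $\epsilon>0$. Different positive bounds $\epsilon_i$ can be made equal by
scaling the objectives. In order to count evaluations we also assume that
\begin{equation}\label{eq:class}
 \nabla f_i\text{ is $L$-Lipschitz},\qquad
 \nabla f_i(x)\cdot x>2\epsilon\|x\|\quad\text{for }\|x\|\ge R,
\end{equation}
and we write $\kappa=LR/\epsilon$. The second condition confines all points with a
residual of at most $2\epsilon$ to the ball of radius $R$. A boundedness assumption
of this kind also appears in \cite[Theorem~4.5]{PD16}.

\begin{remark}
As in the estimates of \cite{PD16}, nothing is known about the errors except
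\eqref{eq:errors}. In particular, $v_i$ need not be the gradient of $\ftilde_i$ or
of any other function. Such a mismatch occurs when values and gradients are
perturbed independently, and in reduced basis methods with different primal and
dual spaces \cite{KMO21}. Our lower bound depends on this freedom. If the $v_i$
were the gradients of smooth surrogates, one could simply solve the surrogate
problem.
\end{remark}

\begin{definition}~
\begin{itemize}
\item[(a)] A \emph{problem} is a family $(f_i,\ftilde_i,v_i)_{i=1}^k$ satisfying
\eqref{eq:errors} and \eqref{eq:class}. Its \emph{relative residuals} are
\[
 \res_\alpha(x)=\|\nabla f_\alpha(x)\|/\epsilon,\qquad
 \res(x)=\min_{\alpha\in\Delta_k}\res_\alpha(x).
\]
\item[(b)] An \emph{evaluation} at $x$ returns $\ftilde_i(x)$ and $v_i(x)$ for all
$i$. A \emph{method} knows $n,k,L,R,\epsilon,\xi$, chooses evaluation points
adaptively, and returns a point, which it need not have evaluated. It may use
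random numbers, and only evaluations are counted.
\end{itemize}
\end{definition}

In this notation the bound of \cite{PD16} reads $\res(x)\le2$. The output of a
randomized method is assessed as follows.

\begin{definition}~
\begin{itemize}
\item[(a)] A \emph{loss} is a nondecreasing, left-continuous function
$\ell:[0,\infty)\to[0,\infty)$ which is continuous at $1$.
\item[(b)] A real random variable $r$ is \emph{admissible} if
$\E r^2+\|r-1\|_\infty^2\le1$, where $\|\cdot\|_\infty$ is the essential supremum
norm.
\end{itemize}
\end{definition}

Examples of losses are $t^p$ for $p>0$ and the indicator function of $(c,\infty)$
for $c>1$. Admissible variables take values in $[0,2]$, and the constant $1$ is
admissible. Hence $\ell(1)\le\Lambda(\ell)\le\ell(2)$.

All our methods work with a prescribed weight $\alpha$. We then abbreviate
$f=f_\alpha$, $\ftilde=\sum_i\alpha_i\ftilde_i$ and $v=\sum_i\alpha_iv_i$. These
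maps again satisfy \eqref{eq:errors} and \eqref{eq:class}. Thus $f$ has a global
minimizer in the ball of radius $R$, and
\begin{equation}\label{eq:gap}
 f(0)-\min f\le LR^2/2,\qquad \|\nabla f(x)\|\le2LR\quad\text{for }\|x\|\le R.
\end{equation}
Replacing $f(x)$ by $f(Rx)/(\epsilon R)$ leads to \emph{normalized units}, in which
$\epsilon=R=1$ and $L=\kappa$. Applying \eqref{eq:class} at two antipodal points
shows that $\kappa>2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Randomized Descent with Inexact Gradients}
\label{sec:Upper}

Our method continues to move in the direction $-v$ after descent can no longer be
guaranteed. The step length is chosen as a function of $\|v\|$, in such a way that
every excess of the loss over $\Lambda(\ell)$ is matched by a decrease of $f$. The
following lemma provides this function.

\begin{lemma}\label{lem:step}
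For every loss $\ell$ and $\eta>0$ there are $\bar\lambda>0$ and
$\lambda:[0,2]\to[0,\bar\lambda]$ such that, in every dimension,
\[
 \ell(\|w\|)\le\Lambda(\ell)+\eta+\lambda(\|v\|)\,w\cdot v
 \qquad\text{whenever }\|v\|\le2,\ \|w-v\|\le1 .
\]
\end{lemma}

\begin{proof}
Put $\Lambda'=\Lambda(\ell)+\eta$. For $a\in[0,2]$ let $I_a=[|1-a|,1+a]$ and
$\varphi_a(t)=(t^2+a^2-1)/2$, and define
\begin{equation}\label{eq:lambda}
 \lambda(a)=\sup\left(\{0\}\cup\left\{\frac{\ell(t')-\Lambda'}{\varphi_a(t')}
 \ \Big|\ t'\in I_a,\ \varphi_a(t')>0\right\}\right).
\end{equation}
Choose $\delta>0$ with $\ell(1+\delta)\le\ell(1)+\eta\le\Lambda'$. A quotient in
\eqref{eq:lambda} can only be positive if $t'>1+\delta$, and then
$\varphi_a(t')>\delta$. Therefore $\lambda(a)\le\bar\lambda:=1+\ell(3)/\delta$. We
claim that
\begin{equation}\label{eq:scalar}
 \ell(t)\le\Lambda'+\lambda(a)\varphi_a(t)\qquad\text{for all }t\in I_a .
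\end{equation}
For $\varphi_a(t)>0$ this follows from \eqref{eq:lambda}. Suppose that
$\varphi_a(t)\le0$. Then $a\le1$ and $t\le1$, so \eqref{eq:scalar} holds with $0$
in place of $\lambda(a)$. Given $t'\in I_a$ with $\varphi_a(t')>0$, let $r$ take
the values $t$ and $t'$ with probabilities proportional to $\varphi_a(t')$ and
$-\varphi_a(t)$. Then $\E r^2=1-a^2$ and $|r-1|\le a$, so $r$ is admissible. The
resulting inequality $\E\,\ell(r)\le\Lambda'$ can be written as
\[
 \ell(t)\le\Lambda'+\frac{\ell(t')-\Lambda'}{\varphi_a(t')}\,\varphi_a(t).
\]
Thus \eqref{eq:scalar} holds for every element of the set in \eqref{eq:lambda}, and
hence for its supremum.

Finally, let $a=\|v\|$. We have $|w\cdot v-a^2|\le a$, and $\varphi_a$ maps $I_a$
onto $[a^2-a,a^2+a]$. So $w\cdot v=\varphi_a(t)$ for some $t\in I_a$, and
$t^2=1-a^2+2w\cdot v\ge\|w\|^2$. Since $\ell$ is nondecreasing, the lemma follows
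from \eqref{eq:scalar}.
\end{proof}

\begin{algorithm}
\caption{(Descent with a random output, in normalized units)}
\label{algo:descent}
\begin{algorithmic}[1]
\Require Weight $\alpha$, integer $N$, and $\lambda,\bar\lambda$ from
Lemma~\ref{lem:step}
\State $x\gets0$, \ $h\gets1/(2\bar\lambda\sqrt N)$
\For{$t=1,\dots,N$}
  \While{$\|v(x)\|>2$}
    \State $x\gets x-v(x)/(L\|v(x)\|)$ \label{line:inner}
  \EndWhile
  \State $x_t\gets x$
  \State $x\gets x_t-h\,\lambda(\|v(x_t)\|)\,v(x_t)$ \label{line:outer}
\EndFor
\State Return $x^*=x_t$ with $t$ drawn uniformly from $\{1,\dots,N\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For every loss $\ell$ and $\eta>0$ there is a constant $C=C(\ell,\eta)$ with the
following property. For all $n$, $k$ and $\alpha\in\Delta_k$,
Algorithm~\ref{algo:descent} with suitable parameters uses at most $C\kappa^2$
evaluations and satisfies, on every problem,
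\[
 \E\,\ell(\res(x^*))\le\E\,\ell(\res_\alpha(x^*))\le\Lambda(\ell)+\eta .
\]
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:step} with $\eta/2$ and take
$N=\lceil L^2\max\{1,4\bar\lambda/\eta\}^2\rceil$. In line~\ref{line:inner} we have
$\nabla f\cdot v/\|v\|\ge\|v\|-1>1$, so this step lowers $f$ by at least $1/(2L)$.
In particular, the total number $N'$ of such steps is finite. Put
$z_t=\lambda(\|v(x_t)\|)\,\nabla f(x_t)\cdot v(x_t)$. The step in
line~\ref{line:outer} has length at most $1/\sqrt N$, so it raises $f$ by at most
$-hz_t+L/(2N)$. Summing over all steps and using \eqref{eq:gap}, we obtain
\[
 \frac{N'}{2L}+h\sum_{t=1}^Nz_t\le L .
\]
Hence $\frac1N\sum_tz_t\le2\bar\lambda L/\sqrt N\le\eta/2$, and
Lemma~\ref{lem:step} with $w=\nabla f(x_t)$ gives the bound for the loss. Moreover,
$\|\nabla f(x_t)\|\le3$ implies $|hz_t|\le3/\sqrt N$. Consequently
$N'\le2L^2+6L\sqrt N\le8N$, and the number of evaluations is $N+N'\le9N$.
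\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bound}
\label{sec:Lower}

We now show that every admissible distribution can be forced upon the residual.
First we construct data for which a method never sees a small inexact gradient.
Then we construct random objectives which are all compatible with these data.
Their gradients oscillate so that at each point the method can find, the norm has
almost the prescribed distribution or a larger one. All constants have to be
independent of $n$.

\subsection{A Map with Hidden Fixed Points}

The exponential cost of Brouwer fixed points is due to Hirsch, Papadimitriou and
Vavasis \cite{HPV89}. It was extended to randomized methods in \cite{Bab16} and to
the Euclidean norm in \cite{Rub16}. We need a version in which the values of the
map have sparse coordinates, and therefore include a proof. It combines their idea
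of a hidden path with a map in the spirit of Lin and Sternfeld \cite{LS85} and with
the usual argument that random directions are discovered in order
(cf.~\cite{CDHS20}).

\begin{lemma}\label{lem:path}
There is an absolute constant $C_0\ge1$ such that for every $n$ there is a random
map $g:\R^n\to\R^n$, with finitely many realizations, which has the following
properties.
\begin{itemize}
\item[(a)] Every realization vanishes for $\|x\|\ge2$ and has the form
$g(x)=\sum_{t=1}^Tb_t(x)u_t$ with unit vectors $u_t$. At each $x$ at most two of
the $b_t(x)$ are nonzero, and $\sum_t|b_t(x)-b_t(y)|\le C_0\|x-y\|$.
\item[(b)] If a randomized procedure evaluates $g$ adaptively at no more than
$e^{n/4000}$ points, then with probability at least $1-12e^{-n/18000}$ all these
points satisfy $\|x-g(x)\|\ge1/30$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N=\lfloor e^{n/4000}\rfloor$, $T=2N+1$ and $u_0=0$, and draw $u_1,\dots,u_T$
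independently and uniformly from $\{\pm n^{-1/2}\}^n$. For $p\le T$ we define a map
$g_p$ which depends only on $u_1,\dots,u_p$. Let $\gamma:\R\to\R^n$ be the
polygonal path with $\gamma(t)=u_t$ for $t=0,\dots,p$, extended by constants
outside $[0,p]$. Put
\[
 d(x)=30\dist(x,\gamma(\R)),\qquad w_t(x)=\big(x\cdot u_t-\tfrac14\big)_+,\qquad
 s(x)=\frac{\sum_{t\le p}t\,w_t(x)}{\max\{\frac18,\sum_{t\le p}w_t(x)\}},
\]
and, with $d=d(x)$ and $s=s(x)$,
\begin{equation}\label{eq:g}
 g_p(x)=\begin{cases}
 \gamma(s+2),&d\le1,\\
 \gamma(s+6-4d),&1\le d\le2,\\
 (3-d)\,\gamma(s-2),&2\le d\le3,\\
 0,&d\ge3.
 \end{cases}
\end{equation}
All these maps vanish for $\|x\|\ge2$. If
\begin{equation}\label{eq:orth}
 |u_i\cdot u_j|\le1/30\qquad\text{for all }i\ne j,
\end{equation}
we set $g=g_T$. Otherwise we set $g=0$, for which (a) is trivial. In the next three
steps we assume \eqref{eq:orth}. A point $x$ within distance $1/10$ of the segment
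$[u_t,u_{t+1}]$ then satisfies
\begin{equation}\label{eq:near}
 x\cdot u_j\le\tfrac{8}{60}\quad\text{for }j\notin\{t,t+1\},\qquad
 \max\{x\cdot u_t,\,x\cdot u_{t+1}\}\ge\tfrac{23}{60}\quad\text{if }t\ge1 .
\end{equation}

\emph{Regularity.} Let $d(x)\le3$, and let $[u_t,u_{t+1}]$ be a nearest segment.
Since $\frac8{60}<\frac14$ and $\frac{23}{60}>\frac14+\frac18$, we have
\[
 s=t+\frac{w_{t+1}}{\max\{\frac18,w_t+w_{t+1}\}}\in[t,t+1]
\]
in a neighborhood of $x$. There $s$ is Lipschitz with an absolute constant. The
same follows for the coefficient vector $(b_1,\dots,b_T)$ given by \eqref{eq:g},
measured in the $1$-norm. It has at most two nonzero entries, and it vanishes near
every point with $d>3$. A uniform local Lipschitz bound on $\R^n$ is a global one,
which proves (a).

\emph{Displacement.} We show that
\begin{equation}\label{eq:displacement}
 x\cdot u_j\le\tfrac14\ \text{ for all }j\ge T-2
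 \quad\Longrightarrow\quad\|x-g(x)\|\ge\tfrac1{30}.
\end{equation}
This is clear if $d\ge1$ and $g(x)$ lies on the path. With $t$ as above, two cases
remain. If $d<1$, then $t\le T-3$ by \eqref{eq:near}, and
$g(x)\in[u_{t+2},u_{t+3}]$. Applying \eqref{eq:near} to $g(x)$ and to $x$ gives
$(g(x)-x)\cdot u_j\ge\frac14$ for $j=t+2$ or $j=t+3$. If $2<d<3$ and $t\ge1$, then
$g(x)$ lies in the convex hull of $u_0,\dots,u_{t-1}$. Hence
$(x-g(x))\cdot u_j\ge\frac{21}{60}$ for $j=t$ or $j=t+1$.

\emph{Locality.} For $0\le p\le T-2$ we have
\begin{equation}\label{eq:local}
 x\cdot u_j\le\tfrac14\ \text{ for all }j>p
 \quad\Longrightarrow\quad g(x)=g_{p+2}(x).
\end{equation}
Indeed, by \eqref{eq:near} all segments $[u_t,u_{t+1}]$ with $t>p$ are farther than
$1/10$ from $x$. So $\min\{d(x),3\}$ and $s(x)$ are the same for both maps. As
$s(x)\le p$, the path is only used at parameters up to $p+2$.

\emph{Proof of (b).} We may fix the random numbers of the procedure and assume that
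it makes exactly $N$ evaluations. Consider the auxiliary run in which the $i$-th
point $x_i$ receives the answer $g_{2i}(x_i)$. Then $x_i$ depends only on
$u_1,\dots,u_{2i-2}$. Hoeffding's inequality gives
$\Prob(z\cdot u_j\ge\tau)\le e^{-n\tau^2/2}$ for fixed $\|z\|\le1$ and $\tau>0$.
Therefore, outside an event of probability at most
\[
 T^2e^{-n/1800}+NTe^{-n/128}\le12N^2e^{-n/1800}\le12e^{-n/18000},
\]
we have \eqref{eq:orth}, and $x_i\cdot u_j\le\frac14$ whenever $\|x_i\|\le2$ and
$j>2i-2$. By \eqref{eq:local} and induction, the auxiliary run then coincides with
the true one. Since $T-2>2N-2$, \eqref{eq:displacement} applies to all $x_i$ with
$\|x_i\|\le2$. For the other points, $g(x_i)=0$.
\end{proof}

\subsection{Oscillations within the Error Bound}

From now on we represent an admissible variable $r$ as a measurable function on
$[0,1)$ with Lebesgue measure, extended periodically. We first treat a constant
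inexact gradient $(a,0)$ in the plane. The construction is a second-order laminate,
as used in the theory of microstructures \cite{Mul99}.

\begin{lemma}\label{lem:profile}
Let $r$ be admissible and $0<\eta<1$. There are $a\in(0,1)$ and a smooth function
$H:\R^2\to\R$, $1$-periodic in both variables, such that $\|\nabla H-(a,0)\|<1$
everywhere and
\[
 \|\nabla H(y)\|\ge r(y_1)-\eta
\]
for all $y\in[0,1]^2$ outside a set of measure at most $\eta$.
\end{lemma}

\begin{proof}
Let $a=\|r-1\|_\infty$. If $a\in\{0,1\}$, then $r\le1$ almost everywhere, and it
suffices to treat the admissible constant $1-\eta/2$ with tolerance $\eta/2$. So
let $0<a<1$. Replacing $r$ by $\max\{r,t_0\}$ for a suitable $t_0\in[1-a,1+a]$, we
may assume that $|r-1|\le a$ and $\E r^2=1-a^2$. The function
$X=(r^2+a^2-1)/(2a)$ then has mean zero and values in $[a-1,a+1]$.

Mollifying $X$ and multiplying by a factor slightly less than one yields a smooth
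periodic function $p$ with mean zero and values in the open interval $(a-1,a+1)$,
arbitrarily close to $X$ in $L^1$. Then $q=\sqrt{1-(p-a)^2}$ is smooth. Mollifying
a square wave yields a smooth periodic $w$ with mean zero and $|w|\le1$, such that
$w^2$ is arbitrarily close to $1$ in $L^1$. Let $P$ and $W$ be periodic primitives
of $p$ and $w$. For $0<\theta<1$ and a positive integer $M$ put
\[
 H(y)=\theta\big(P(y_1)+M^{-1}q(y_1)W(My_2)\big),\qquad
 Y(y)=\big(p(y_1),\,q(y_1)w(My_2)\big).
\]
Then $\nabla H=\theta Y+O(1/M)$ uniformly. From $\|Y-(a,0)\|\le1$ we get
$\|\theta Y-(a,0)\|\le\theta+(1-\theta)a<1$, which gives the first assertion for
large $M$. Furthermore,
\[
 \|Y(y)\|^2-r(y_1)^2=2a\,(p-X)(y_1)-q(y_1)^2\big(1-w(My_2)^2\big)
\]
can be made arbitrarily small in $L^1([0,1]^2)$, uniformly in $M$. The second
assertion follows by choosing first $p$ and $w$, then $\theta$, and then $M$.
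\end{proof}

We transfer this profile to the field
\[
 V(x)=\frac{x-g(x)}{\max\{\|x-g(x)\|,1/60\}},
\]
where $g$ is any map as in Lemma~\ref{lem:path}\,(a). We have $\|V\|\le1$, the
field $V$ is Lipschitz with constant $C_1=60(1+C_0)$, and $V(x)=x/\|x\|$ for
$\|x\|\ge2$. Freezing $V$ on small boxes in $\R^n$ would lead to constants that
depend on $n$. We round the two nonzero coordinates of $g(x)$ instead. The cut-off
functions come from the following result.

\begin{theorem}[\cite{LL86}]\label{th:LL}
There is an absolute constant $C_2$ such that for every bounded $1$-Lipschitz
function $u$ on a Hilbert space and every $\tau>0$ there is a differentiable
$1$-Lipschitz function $u_\tau$ with $|u_\tau-u|\le\tau$ whose gradient is
$C_2/\tau$-Lipschitz.
\end{theorem}

\begin{lemma}\label{lem:oscillation}
Let $r$, $\eta$ and $a$ be as in Lemma~\ref{lem:profile}. There are constants
$\sigma\in(0,1-a)$, $R_0$, $K_0$ and $n_0$, depending only on $r$ and $\eta$, such
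that the following holds with $B(x)=\frac12(\|x\|-R_0)_+^2$. For $n\ge n_0$ and
every $g$ as in Lemma~\ref{lem:path}\,(a) there is a random function
$\psi\in C^1(\R^n)$ with these properties.
\begin{itemize}
\item[(a)] For every realization, $|\psi|\le K_0$, the gradient $\nabla\psi$ is
$K_0$-Lipschitz, and $\|\nabla\psi-aV\|\le1-\sigma$ on $\R^n$.
\item[(b)] For every $x$ there is a random variable $r_x$ with the distribution of
$r$ such that, if $\|x-g(x)\|\ge1/30$,
\[
 \Prob\big(\|\nabla(B+\psi)(x)\|\ge r_x-2\eta\big)\ge1-2\eta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take $H$ from Lemma~\ref{lem:profile}, and choose $\sigma>0$ such that $a$ and
$\max\|\nabla H-(a,0)\|$ are at most $1-2\sigma$. Then
$\|\nabla H\|\le A:=a+1-2\sigma<2$. Put
\[
 \delta=\frac{\min\{\sigma,\eta\}}{1000},\qquad \tau=\frac{\eta\delta}{2C_1},\qquad
 R_0=3+\frac6\eta,\qquad n_0=\frac{12}{\eta\delta^2}.
\]
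Draw $j\in\{1,\dots,n\}$, $\vartheta\in(0,1)$, $\varrho\in[2,R_0-1]$ and
$\omega\in[0,1]^2$ independently and uniformly.

\emph{Construction.} Let $Z$ be the closed set of all $x$ which satisfy at least
one of the conditions
\begin{align*}
 \text{i)}&\quad\|x-g(x)\|\le1/60, &
 \text{ii)}&\quad|V(x)\cdot e_j|\ge\delta,\\
 \text{iii)}&\quad b_t(x)/\delta+\vartheta\in\mathbb Z\ \text{ for some }t, &
 \text{iv)}&\quad\|x\|\ge\varrho,
\end{align*}
where $e_j$ is the $j$-th unit vector. The rounded map
$\ghat(x)=\sum_t\delta\lfloor b_t(x)/\delta+\vartheta\rfloor u_t$ is locally
constant outside $Z$. Zero coefficients are rounded to zero, so
$\|\ghat-g\|\le2\delta$. In particular $\|x-\ghat(x)\|\ge1/120$ outside $Z$.

Apply Theorem~\ref{th:LL} to $\min\{\dist(\cdot,Z),\tau\}$ with accuracy $\tau/8$,
and compose the result with a smooth function which rises from $0$ to $1$ on
$[\tau/4,3\tau/4]$. This gives $\chi:\R^n\to[0,1]$ with $\chi=0$ where
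$\dist(\cdot,Z)\le\tau/8$ and $\chi=1$ where $\dist(\cdot,Z)\ge\tau$. The norm and
the Lipschitz constant of $\nabla\chi$ are bounded in terms of $\tau$ alone. Hence
we can fix $\nu\ge1$, depending only on $r$ and $\eta$, with
$\nu^{-1}\max|H|\,\|\nabla\chi\|\le\delta$. Define
\[
 \omega_x=\omega+\nu\big(\|x-\ghat(x)\|,\ x\cdot e_j\big),\qquad
 \psi(x)=\nu^{-1}\chi(x)H(\omega_x)+G(\|x\|),
\]
where $G(0)=0$ and $G'(t)=A\min\{1,(t-\varrho)_+,(R_0+3-t)_+\}$.

\emph{Proof of (a).} The first term of $\psi$ vanishes near $Z$. Outside $Z$, the
function $\|x-\ghat(x)\|$ is smooth, its gradient $\widehat V$ is a unit vector,
and its Hessian has operator norm at most $120$. So the first term is bounded, and
its gradient is locally, hence globally, Lipschitz, with constants depending only
on $r$ and $\eta$. The same is true of $G(\|x\|)$, which vanishes for $\|x\|\le2$.

On $Z$ we have $\nabla\psi=G'(\|x\|)V$ with $0\le G'\le A$, and therefore
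$\|\nabla\psi-aV\|\le1-2\sigma$. Outside $Z$ we have $\|V\|=1$ and
\[
 \nabla\psi=\chi\,\big(\partial_1H(\omega_x)\widehat V
 +\partial_2H(\omega_x)e_j\big)+\nu^{-1}H(\omega_x)\nabla\chi .
\]
Here $\|\widehat V-V\|\le2\|\ghat-g\|/\|x-g\|\le240\delta$. As ii) fails, there is
a unit vector $V^\perp$ orthogonal to $V$ with $\|V^\perp-e_j\|\le2\delta$. With
$\Gamma=\partial_1H(\omega_x)V+\partial_2H(\omega_x)V^\perp$ we obtain
\begin{equation}\label{eq:frame}
 \|\nabla\psi-\chi\Gamma\|\le485\,\delta\le\min\{\sigma,\eta\}.
\end{equation}
Both $0$ and $\Gamma$ are within distance $1-2\sigma$ of $aV$, and so is
$\chi\Gamma$ by convexity. This proves (a).

\emph{Proof of (b).} Fix $x$. Since $\omega$ is independent of $j$ and $\vartheta$,
the phase $\omega_x$ is uniformly distributed modulo $\mathbb Z^2$. Let $r_x$ be
the value of $r$ at its first coordinate. By Lemma~\ref{lem:profile} it suffices to
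show that, if $\|x-g(x)\|\ge1/30$, then
\begin{equation}\label{eq:goal}
 \|\nabla(B+\psi)(x)\|\ge\|\nabla H(\omega_x)\|-\eta
\end{equation}
with probability at least $1-\eta$. If $\dist(x,Z)\ge\tau$, then $\chi(x)=1$ and
$\nabla B(x)=0$, so \eqref{eq:goal} follows from \eqref{eq:frame}. If
$\|x\|\ge\varrho+1$, the left-hand side equals $(\|x\|-R_0)_++G'(\|x\|)\ge A$, and
\eqref{eq:goal} holds again.

In the remaining case, $\|x\|<\varrho+1$ and some $y$ with $\|y-x\|<\tau$ satisfies
one of i)--iv). Condition i) is impossible because $(1+C_0)\tau<1/60$. Condition
ii) implies $|V(x)\cdot e_j|\ge\delta/2$, which has probability at most
$4/(n\delta^2)\le\eta/3$. Condition iii) implies that some
$b_t(x)/\delta+\vartheta$ is within $C_0\tau/\delta$ of an integer. The numbers
$b_t(x)$ take at most three distinct values, so this has probability at most
$6C_0\tau/\delta\le\eta/3$. Condition iv) implies $|\varrho-\|x\||<1$, which has
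probability at most $2/(R_0-3)=\eta/3$.
\end{proof}

\subsection{Hard Multiobjective Problems}

We can now state the lower bound. Part (a) concerns the search for one point with
any weight. Part (b) concerns the representation of the set of substationary points
by one point for each of several weights.

\begin{theorem}\label{th:lower}
Let $k\ge1$, let $r$ be admissible, and let $0<\eta<1$. There are constants $K$ and
$n_0$ such that the following statements hold whenever
\begin{equation}\label{eq:regime}
 n\ge n_0,\qquad LR\ge K\epsilon,\qquad L\xi\ge K\epsilon^2 .
\end{equation}
\begin{itemize}
\item[(a)] There is a random problem on which the output $x^*$ of every method with
at most $e^{n/5000}$ evaluations satisfies
\[
 \Prob\big(\res(x^*)\ge r_1-\eta\big)\ge1-\eta
\]
for some random variable $r_1$ with the distribution of $r$.
\item[(b)] Let $\alpha^1,\dots,\alpha^m\in\Delta_k$ be distinct weights, on which
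$K$ and $n_0$ may also depend. There is a random problem on which every method with
at most $e^{n/5000}$ evaluations and $m$ outputs $x^1,\dots,x^m$ satisfies
\[
 \Prob\big(\res_{\alpha^l}(x^l)\ge r_l-\eta\ \text{ for }l=1,\dots,m\big)\ge1-\eta
\]
for some independent random variables $r_1,\dots,r_m$ with the distribution of $r$.
\end{itemize}
\end{theorem}

\begin{proof}
We treat both parts together, with $m=1$ and an arbitrary $\alpha^1$ in (a), and
write the decision variable as $z=(x,y)\in\R^{n-k}\times\R^k$. Draw $g$ from
Lemma~\ref{lem:path} in dimension $n-k$. Given $g$, draw $\psi_1,\dots,\psi_m$
independently from Lemma~\ref{lem:oscillation}, with $\eta'=\eta/(3m)$ in place of
$\eta$. In (a), let $\zeta=1$. In (b), let $\zeta:\R^k\to[0,1]$ be smooth, equal to
$1$ on a ball of radius $\rho>0$ about $0$, and with a compact support so small
that the functions $\zeta(\cdot-\alpha^l)$ have disjoint supports. Choose $M\ge1$
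with $K_0\|\nabla\zeta\|\le\sigma M$ and, in (b), with $M\rho\ge3$. Define
\begin{align*}
 \ftilde_i(x,y)&=B(x)+\tfrac12\|y-Me_i\|^2, &
 v_i(x,y)&=\nabla\ftilde_i(x,y)+(aV(x),0),\\
 \Psi(x,y)&=\sum_{l=1}^m\zeta(y/M-\alpha^l)\,\psi_l(x), &
 f_i&=\ftilde_i+\Psi .
\end{align*}

We first verify the assumptions. The vector $\nabla_x\Psi$ is a convex combination
of $0$ and one of the $\nabla\psi_l$, so $\|\nabla_x\Psi-aV\|\le1-\sigma$. Together
with $\|\nabla_y\Psi\|\le\sigma$ this gives $\|\nabla f_i-v_i\|\le1$. Moreover,
$|\Psi|\le K_0$, the Lipschitz constant of $\nabla f_i$ is bounded independently of
$n$, and $\|\nabla f_i(z)-z\|\le R_0+M+2$. Hence \eqref{eq:errors} and
\eqref{eq:class} hold with $\epsilon=1$ and $\xi=L=R=K_1$, for a constant $K_1$
independent of $n$. For general parameters put $h=K_1\epsilon/L$ and pass to
$\epsilon hf_i(z/h)$, $\epsilon h\ftilde_i(z/h)$ and $\epsilon v_i(z/h)$. This
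preserves the relative residuals. It yields the gradient error $\epsilon$, the
Lipschitz constant $L$, the radius $K_1^2\epsilon/L$ and the value error
$K_1^2\epsilon^2/L$. So $K=K_1^2$ suffices, and we may argue with the unscaled
problem.

The result of an evaluation at $(x,y)$ can be computed from $g(x)$ and does not
involve the $\psi_l$. Denote the outputs by $(x^l,y^l)$ and count them as $m$
further evaluations. For large $n$ we have $e^{n/5000}+m\le e^{(n-k)/4000}$, and by
Lemma~\ref{lem:path}\,(b) all outputs satisfy $\|x^l-g(x^l)\|\ge1/30$ with
probability at least $1-\eta/3$. Now condition on $g$ and on the random numbers of
the method. The outputs are then fixed, and the variables $r_l=r_{x^l}$ which
Lemma~\ref{lem:oscillation} associates with the $\psi_l$ are independent copies of
$r$. Altogether, with probability at least $1-\eta/3-2m\eta'=1-\eta$,
\begin{equation}\label{eq:final}
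 \|\nabla(B+\psi_l)(x^l)\|\ge r_l-\eta\qquad\text{for }l=1,\dots,m.
\end{equation}
In (a) we have $\nabla_xf_\alpha=\nabla(B+\psi_1)$ for every $\alpha$, and the
claim follows. In (b), if $\|y^l-M\alpha^l\|\le M\rho$, then
$\nabla_xf_{\alpha^l}(x^l,y^l)=\nabla(B+\psi_l)(x^l)$ and \eqref{eq:final} applies.
Otherwise $\|\nabla_yf_{\alpha^l}(x^l,y^l)\|\ge M\rho-\sigma\ge2\ge r_l$.
\end{proof}

Together with Theorem~\ref{th:upper}, this identifies the optimal expected loss.

\begin{corollary}\label{cor:minimax}
For every $k\ge1$, every loss $\ell$ and $\eta>0$ there are constants $C$, $K$ and
$n_0$ such that, if \eqref{eq:regime} holds and $C\kappa^2\le N\le e^{n/5000}$,
\[
 \Lambda(\ell)-\eta\ \le\
 \inf_{\substack{\text{methods with at most}\\ N\text{ evaluations}}}\ \
 \sup_{\text{problems}}\ \E\,\ell(\res(x^*))\ \le\ \Lambda(\ell)+\eta .
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound choose an admissible
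$r$ with $\E\,\ell(r)>\Lambda(\ell)-\eta$. By Theorem~\ref{th:lower}\,(a) with
tolerance $\eta'$, the expected loss on the random problem is at least
$\E\,\ell((r-\eta')_+)-\eta'\ell(2)$. By left-continuity this tends to
$\E\,\ell(r)$ as $\eta'\to0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Role of the Assumptions}
\label{sec:Assumptions}

The lower bound uses a limited budget, inexact function values and nonconvex
objectives. In this section we show that the factor $1$ can be approached as soon
as one of the three is given up.

\subsection{Large Budgets and Accurate Function Values}

We begin with an interpolation of the data in normalized units. Let
$U\subset\R^n$ be a subspace and $\mu>0$. By a \emph{$\mu$-net of $U$} we mean a
maximal subset $X$ of the closed unit ball of $U$ with mutual distances at least
$\mu/L$. Comparing volumes gives $|X|\le(1+2L/\mu)^{\dim U}$. For $x$ in this ball,
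let $\bar v(x)$ be the average of the vectors $v(y)$, $y\in X$, with weights
proportional to $(\mu/L-\|x-y\|)_+$. Then $\bar v$ is continuous, and
\begin{equation}\label{eq:interpolation}
 \|\bar v(x)-\nabla h(x)\|\le1+\mu
\end{equation}
for every function $h$ with $L$-Lipschitz gradient and $\|v-\nabla h\|\le1$ on $X$.

\begin{lemma}\label{lem:easy}
Let $\alpha\in\Delta_k$. On every problem, a deterministic method finds
\begin{itemize}
\item[(a)] for $0<\eta\le1$, a point with $\res_\alpha\le1+\eta$ in at most
$(1+2\kappa/\eta)^n$ evaluations;
\item[(b)] for $\xi>0$, a point with $\res_\alpha^2\le1+10L\xi/\epsilon^2$ in at
most $2+LR^2/(2\xi)$ evaluations.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), evaluate $v$ on an $\eta$-net of $\R^n$. By \eqref{eq:class} and
\eqref{eq:interpolation} we have $\bar v(x)\cdot x>0$ on the unit sphere. Brouwer's
theorem yields a zero of $\bar v$, and there $\|\nabla f\|\le1+\eta$.

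For (b) we use the original units and start at $x=0$. If $v(x)=0$, we stop.
Otherwise let $x'=x-h\,v(x)/\|v(x)\|$ with $h=\sqrt{10\xi/L}$. We move to $x'$ if
$\ftilde(x')\le\ftilde(x)-3\xi$, and stop if not. Each move lowers $f$ by at least
$\xi$, so the count follows from \eqref{eq:gap}. After a rejected step we know that
$f(x')>f(x)-5\xi$, and hence
$\nabla f\cdot v/\|v\|\le5\xi/h+Lh/2=\sqrt{10L\xi}$ at $x$. The identity
\begin{equation}\label{eq:identity}
 \|\nabla f\|^2=\|\nabla f-v\|^2+2\nabla f\cdot v-\|v\|^2
\end{equation}
now gives $\|\nabla f(x)\|^2\le\epsilon^2+10L\xi$.
\end{proof}

\subsection{Convex Objectives}

For convex objectives we explore a chain of subspaces whose dimensions do not
depend on $n$. The output is drawn from a distribution which is good for all convex
functions that fit the data. To see that such a distribution exists, we apply
Brouwer's theorem to the weights of an auxiliary multiobjective problem whose
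objectives are these candidate functions. The use of weights is modeled on
Negishi's existence proof for market equilibria \cite{Neg60}, and the sampling step
below is Maurey's empirical method \cite{Pis81}.

\begin{algorithm}
\caption{(Convex objectives, in normalized units)}
\label{algo:convex}
\begin{algorithmic}[1]
\Require Weight $\alpha$, tolerance $0<\eta<1$
\State $\mu\gets\eta/4$, \ $q\gets\lceil64L^4\mu^{-4}\rceil$, \
$D\gets\lceil4L^3\mu^{-3}\eta^{-q}\rceil$, \ $U_0\gets\{0\}$
\For{$j=0,\dots,D-1$}
  \State Evaluate $v$ on a $\mu$-net $X_j$ of $U_j$ and set
  $U_{j+1}=U_j+\operatorname{span}v(X_j)$
\EndFor
\State Let $X=\bigcup_jX_j$, and let $\mathcal C$ be the set of all convex
functions $h$ which satisfy \eqref{eq:class} and $\|\nabla h-v\|\le1$ on $X$
\State Draw $x^*\in X$ from a distribution with
$\Prob(\|\nabla h(x^*)\|\le1+\eta)\ge1-\eta$ for every $h\in\mathcal C$
\label{line:draw}
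\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:convex}
Let $\alpha\in\Delta_k$ and $0<\eta<1$. On every problem with convex objectives,
Algorithm~\ref{algo:convex} is well defined and
\[
 \Prob\big(\res_\alpha(x^*)\le1+\eta\big)\ge1-\eta .
\]
It uses no function values, and its number of evaluations is bounded in terms of
$\kappa$ and $\eta$ alone.
\end{theorem}

\begin{proof}
The number of evaluations is bounded by means of the recursion
$|X_j|\le(1+2L/\mu)^{\dim U_j}$, $\dim U_{j+1}\le\dim U_j+|X_j|$. Since
$f\in\mathcal C$, it remains to show that the distribution in line~\ref{line:draw}
exists. Only finitely many sets $\{x\in X\mid\|\nabla h(x)\|\le1+\eta\}$ occur for
$h\in\mathcal C$. Let $h_1,\dots,h_M\in\mathcal C$ represent them. By the minimax
theorem for matrix games, it suffices to find for each $\pi\in\Delta_M$ a point
$x\in X$ with
\begin{equation}\label{eq:game}
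 \pi\big(\{i\mid\|\nabla h_i(x)\|>1+\eta\}\big)\le\eta .
\end{equation}
Fix $\pi$, and let
$\mathcal A=\{\beta\in\Delta_M\mid\beta_i\le\pi_i/\eta\text{ for all }i\}$. This
set is compact and convex and contains $\pi$.

For $\beta\in\Delta_M$ let $h_\beta=\sum_i\beta_ih_i$, and let $x_j(\beta)$ be the
minimizer of $h_\beta+\frac\mu2\|\cdot\|^2$ on $U_j$. By \eqref{eq:class} it lies
in the unit ball. Strong convexity gives
\begin{equation}\label{eq:stable}
 \|x_j(\beta')-x_j(\beta)\|
 \le\mu^{-1}\big\|(\nabla h_{\beta'}-\nabla h_\beta)(x_j(\beta))\big\|,
\end{equation}
so $x_j$ is continuous. It also shows that the minimal value drops by at least
$\frac\mu2\|x_{j+1}(\beta)-x_j(\beta)\|^2$ from $U_j$ to $U_{j+1}$. By
\eqref{eq:gap} we conclude that
\begin{equation}\label{eq:telescope}
 \sum_{j=0}^{D-1}\|x_{j+1}(\beta)-x_j(\beta)\|^2\le L/\mu
 \qquad\text{for all }\beta\in\Delta_M .
\end{equation}

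\emph{One index for all weights.} Let $\widehat\beta$ be the empirical distribution
of $q$ independent indices, and write $\E_\beta$ for the expectation when they are
drawn from $\beta$. Averaging \eqref{eq:telescope} yields an index $j<D$ with
\[
 \E_\pi\|x_{j+1}(\widehat\beta)-x_j(\widehat\beta)\|^2\le\frac{L}{\mu D}.
\]
Let $\beta\in\mathcal A$. The probability of any sample under $\beta$ is at most
$\eta^{-q}$ times its probability under $\pi$. By the choice of $D$, therefore,
$\E_\beta\|x_{j+1}(\widehat\beta)-x_j(\widehat\beta)\|\le\mu/(2L)$. At a fixed
point of the unit ball, $\nabla h_{\widehat\beta}$ is the average of $q$
independent vectors with mean $\nabla h_\beta$ and norm at most $2L$. Hence
\eqref{eq:stable} gives
\[
 \E_\beta\|x_j(\widehat\beta)-x_j(\beta)\|\le\frac{2L}{\mu\sqrt q}\le\frac{\mu}{4L},
\]
and the same holds for $j+1$. By the triangle inequality,
\begin{equation}\label{eq:uniform}
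 \|x_{j+1}(\beta)-x_j(\beta)\|\le\mu/L\qquad\text{for all }\beta\in\mathcal A .
\end{equation}

\emph{A fixed point in the weights.} Let $\bar v$ be the interpolant belonging to
$X_j$, which takes values in $U_{j+1}$. Define a continuous map
$z:\mathcal A\to\R^M$ by
$z_i(\beta)=\nabla h_i(x_j(\beta))\cdot\bar v(x_j(\beta))$. By Brouwer's theorem
there is a $\beta\in\mathcal A$ which equals the projection of $\beta+z(\beta)$
onto $\mathcal A$. This means that
\begin{equation}\label{eq:VI}
 \beta'\cdot z(\beta)\le\beta\cdot z(\beta)\qquad\text{for all }\beta'\in\mathcal A .
\end{equation}
Put $y=x_j(\beta)$ and $w=\bar v(y)$. Since $w\in U_{j+1}$, the optimality of
$x_{j+1}(\beta)$ implies
$\nabla h_\beta(x_{j+1}(\beta))\cdot w=-\mu\,x_{j+1}(\beta)\cdot w\le\mu\|w\|$.
With \eqref{eq:uniform} we get
\[
 \beta\cdot z(\beta)=\nabla h_\beta(y)\cdot w\le2\mu\|w\| .
\]
Let $I=\{i\mid z_i(\beta)>2\mu\|w\|\}$. If $\pi(I)\ge\eta$, then $\pi$ conditioned
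on $I$ would belong to $\mathcal A$ and violate \eqref{eq:VI}. So $\pi(I)<\eta$.
For $i\notin I$, the identity \eqref{eq:identity} and \eqref{eq:interpolation}
yield
\[
 \|\nabla h_i(y)\|^2\le(1+\mu)^2+4\mu\|w\|-\|w\|^2\le(1+\mu)^2+4\mu^2\le(1+3\mu)^2 .
\]
At a point $x\in X_j$ nearest to $y$ we thus have
$\|\nabla h_i(x)\|\le1+4\mu=1+\eta$ for all $i\notin I$. This proves
\eqref{eq:game}.
\end{proof}

\begin{remark}
The bound for the number of evaluations is a tower of exponentials, so
Algorithm~\ref{algo:convex} is not meant for computations. It shows that for convex
objectives and fixed $\kappa$ and $\eta$, no lower bound for this task can tend to
infinity with $n$.
\end{remark}

\begin{remark}
If $LR>6\epsilon$ and $L\xi\ge2\epsilon^2$, the factor $1$ in
Theorem~\ref{th:convex} cannot be lowered with any number of evaluations. Put
$z=Lx/(2\epsilon)$ and draw a coordinate $j$ uniformly. The convex objectives
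$f_i=\frac{2\epsilon^2}{L}(\frac12\|z\|^2+\sin z_j)$ satisfy \eqref{eq:class} and
fit the data $\ftilde_i=\frac{\epsilon^2}{L}\|z\|^2$, $v_i=\epsilon z$, which do
not depend on $j$. The relative residual $\|z+\cos(z_j)e_j\|$ is at least $1$ if
$\|z\|\ge2$. Otherwise it is at least $\cos z_j-|z_j|$, and $|z_j|\le n^{-1/4}$
with probability at least $1-4/\sqrt n$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results}
\label{sec:Results}

We return to general objectives and work out three examples. Optimality is
understood as in Corollary~\ref{cor:minimax}, that is, in the regime
\eqref{eq:regime}, with at most $e^{n/5000}$ evaluations, and up to an arbitrarily
small tolerance. The first example concerns the moments of the residual.

\begin{corollary}\label{cor:moments}
For $0<p\le3$ we have $\Lambda(t^p)=1$. For $p>3$,
\[
 \Lambda(t^p)=\max_{0\le a\le1}\frac{1-a^2}{2}\Big((1+a)^{p-1}+(1-a)^{p-1}\Big)>1 .
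\]
In particular $\Lambda(t^4)=4/3$, and $\Lambda(t^p)^{1/p}\to2$ as $p\to\infty$.
\end{corollary}

\begin{proof}
Let $p\ge2$, $|r-1|\le a\le1$ and $\E r^2\le1-a^2$. Since $r^p$ is an increasing
convex function of $r^2$, its mean is largest when $r=1\pm a$ with probabilities
$(1\mp a)/2$. This variable is admissible, which proves the formula with the
maximum for all $p\ge2$. For $p=3$ the expression equals $1-a^4$, so
$\Lambda(t^3)=1$, and the case $p<3$ follows from Jensen's inequality. For $p>3$
the expression is $1+\frac12p(p-3)a^2+O(a^4)$, which exceeds $1$ for small $a>0$.
For $p=4$ it equals $(1-a^2)(1+3a^2)$ and is maximal at $a^2=1/3$. For fixed $a<1$,
its $p$-th root tends to $1+a$.
\end{proof}

For the critical exponent $p=3$ one can take $\lambda(a)=3+a^2$ in
Algorithm~\ref{algo:descent}. Indeed, by convexity in $t^2$ it suffices to check
\eqref{eq:scalar} at the two points $t=|1\pm a|$, where
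$1+(3+a^2)\varphi_a(t)=(1\pm a)^3+a^4\ge t^3$.

As a second example, we ask for the probability with which the factor $2$ can be
replaced by a given $c<2$.

\begin{corollary}\label{cor:probability}
Let $1<c<2$, and let $\ell$ be the indicator function of $(c,\infty)$. Then
$\Lambda(\ell)=1-S(c)$ with $S$ as in \eqref{eq:S}. Thus $S(c)$ is the optimal
worst-case probability of $\res(x^*)\le c$ in the sense of
Corollary~\ref{cor:minimax}.
\end{corollary}

\begin{proof}
Let $r$ be admissible with $\Prob(r>c)>0$, and let $a=\|r-1\|_\infty$. Then
$c-1<a\le1$. From $r\ge1-a$ and $\E r^2\le1-a^2$ we obtain
\[
 \Prob(r>c)\le\pi_c(a):=\frac{2a(1-a)}{c^2-(1-a)^2}.
\]
Conversely, for $c<c'\le1+a$ the variable which equals $c'$ with probability
$\pi_{c'}(a)$ and $1-a$ otherwise is admissible. Hence
$\Lambda(\ell)=\max_{c-1\le a\le1}\pi_c(a)$. The derivative $\pi_c'(a)$ has the
sign of $(c^2-1)(1-2a)-a^2$. This expression decreases for $a\ge0$ and equals
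$2(c-1)(2-c^2)$ at $a=c-1$. For $c\ge\sqrt2$ the maximum is therefore
$\pi_c(c-1)=1-c/2$. For $c<\sqrt2$ it is attained at the zero
$a=1-c^2+c\sqrt{c^2-1}$, where $\pi_c(a)=(1-2a)/(1-a)=1-\sqrt{1-c^{-2}}$.
\end{proof}

The best factor for the median of the residual is thus $2/\sqrt3\approx1.15$,
whereas a confidence of $95\%$ only allows the factor $1.9$. Finally, we consider
the situation typical of multiobjective optimization, in which several compromises
are to be presented to a decision maker.

\begin{corollary}\label{cor:several}
Let $1<c<2$ and $\eta>0$, and let $\alpha^1,\dots,\alpha^m\in\Delta_k$ be distinct.
There are constants $C$, $K$ and $n_0$ such that the following holds under
\eqref{eq:regime} for $C\kappa^2\le N\le e^{n/5000}$. Among all methods with at
most $N$ evaluations, the optimal worst-case probability that
$\res_{\alpha^l}(x^l)\le c$ for all $l=1,\dots,m$ differs from $S(c)^m$ by at most
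$\eta$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:upper} with a small tolerance $\eta'$, $m$ independent runs of
Algorithm~\ref{algo:descent} succeed with probability at least $(S(c)-\eta')^m$. By
Theorem~\ref{th:lower}\,(b), no method guarantees more than
$\eta'+\Prob(r\le c+\eta')^m$. Choose first an admissible $r$ with $\Prob(r\le c)$
close to $S(c)$, and then $\eta'$ small.
\end{proof}

For $c=1.8$ and $m=50$, for example, $S(c)^m$ is about $0.005$. In this regime, the
advantage of randomization over the factor $2$ of \cite{PD16} therefore vanishes as
the number of required points grows.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:Conclusion}

We have determined how much of the residual bound $2\epsilon$ can be saved by
randomized methods in high dimensions. For nonconvex objectives, in the regime
\eqref{eq:regime} and with at most $e^{n/5000}$ evaluations, the answer for all
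losses is contained in the inequality $\E r^2+\|r-1\|_\infty^2\le1$, and a descent
method with a suitable step length is optimal. For convex objectives, the factor
$1$ can be approached with high probability at a cost independent of the dimension.

The lower bound is asymptotic. Its constants were not optimized, and it makes no
statement about the small dimensions in which subdivision is used in practice. Two
questions remain open. The first is whether the cost in Theorem~\ref{th:convex} can
be made polynomial in $\kappa$ and $1/\eta$. The second is how the optimal loss
passes from $\ell(1)$ to $\Lambda(\ell)$ as $L\xi/\epsilon^2$ grows. An answer
would indicate how the accuracies of values and gradients should be balanced in a
reduced order model.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
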